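# Abelian theorems for multifactor stochastic volatility models and spurious jump activity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a one-factor affine stochastic volatility model, a fractional power $u^\alpha$ in the log-characteristic function of a stationary increment is used to measure jump activity. We ask whether hidden continuous factors can produce the same power. We prove an Abelian theorem for stationary affine models with any finite number of nonnegative factors and independent stable-like Lévy jumps. The continuous part of the exponent is always $\tau_0u^2+\tau_1u+O(\sqrt u)$, so it never produces a power in $(1/2,1)$. In contrast, every $\alpha\in(0,1/2]$ appears after the linear term in a continuous model with at most three factors. The same threshold governs identification from the law of one increment. Given two Blumenthal-Getoor indexes in $(0,1)$, some Heston-like one-factor model with these indexes shares this law exactly with a continuous model if and only if both are at most $1/2$.

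**Keywords:** affine stochastic volatility model, Abelian theorem, Blumenthal-Getoor index, latent factors, identifiability

## 1 Introduction

Let a log-price $X$ and nonnegative factors $V=(V_1,\dots,V_d)$ solve

$$dX_t=\Big(a_0+\sum_{i=1}^d\mu_iV_{i,t}\Big)dt+\sqrt{c_0}\,d\widetilde W_{0,t}+\sum_{i=1}^d\sqrt{c_iV_{i,t}}\,d\widetilde W_{i,t}+dZ_{0,t},\tag{1}$$

$$dV_{i,t}=\Big(a_i+\sum_{j=1}^db_{ij}V_{j,t}\Big)dt+\sigma_i\sqrt{V_{i,t}}\,dW_{i,t}+dZ_{i,t},\qquad i=1,\dots,d.\tag{2}$$

The numbers $a_0,\mu_i,b_{ii}$ are real and the other coefficients are nonnegative. The Wiener processes $W_i$ and $\widetilde W_i$ have correlation $\rho_i\in[-1,1]$, with $\rho_i=0$ if $c_i\sigma_i=0$. The process $Z_0$ is a pure jump Lévy process, and $Z_1,\dots,Z_d$ are driftless subordinators. Apart from the correlations $\rho_i$, all driving processes are independent.

We call the model *continuous* if $Z_0,\dots,Z_d$ vanish. The continuous models are exactly the affine diffusions on $\mathbb R\times\mathbb R_+^d$ whose coefficients do not depend on $X$ (see Filipović and Mayerhofer, 2009). They include the Heston model and its extension with a stochastic mean level (Duffie, Pan and Singleton, 2000).

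Fix $\Delta>0$, and let $\phi_\Delta$ be the characteristic function of $X_{t+\Delta}-X_t$ when $V$ is stationary. For one-factor models with jumps, Belomestny and Panov, 2011 obtained the representation

$$\log|\phi_\Delta(u)|=-\tau_1u-\tau_2u^\alpha\big(1+O(u^{-\varkappa})\big),\qquad u\to+\infty,\tag{3}$$

with $\tau_1\ge0$ and $\tau_2,\varkappa>0$. In the Heston-like case, $\alpha$ is the larger of the Blumenthal-Getoor (BG) indexes of the two jump processes. Here the BG index of a Lévy measure $\nu$ is $\inf\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\}$. Building on Belomestny, 2010, they used (3) to estimate jump activity from low-frequency prices.

Since the volatility is hidden, so is the number of its factors. This leads to our question: *which exponents in (3) are evidence of jumps when that number is unknown?*

For $\tau_1>0$ and $0<\alpha<1$, the answer within the class (1)-(2) is that exactly the exponents above $1/2$ are. No continuous model produces one of them, whatever its dimension, feedback or leverage. Every $\alpha\le1/2$ is produced by a continuous model with at most three factors. For $\alpha<1/2$, the exponent in our example is a function of the ratio of two mean-reversion speeds.

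The ambiguity goes beyond asymptotics. For any two indexes in $(0,1/2]$ we construct a one-factor model with these price and volatility jump activities, and a continuous model, that have the same function $\phi_\Delta$. These results rest on an Abelian theorem for (1)-(2), in which the contribution of a factor is read from a directed graph.

The linear decay of $\log|\phi_\Delta|$ in the Heston model is well known (see Kahl and Jäckel, 2005 for a fixed initial state). For general affine processes, Filipović, Mayerhofer and Schneider, 2013 and Friesen, Jin, Kremer and Rüdiger, 2020 give upper bounds on the characteristic function. Their decay in the price direction comes from a state-independent Gaussian part. We are not aware of earlier exact asymptotics for general interacting factors.

Two features of our results have relatives elsewhere. The exponents $2^{-k}$, which we meet in chains of square-root factors, also govern the survival of decomposable critical branching processes (Foster and Ney, 1976). A barrier at half of the leading index occurs in the high-frequency identification of successive BG indexes (Aït-Sahalia and Jacod, 2012). That barrier is caused by the fluctuations of a path on a finite horizon, whereas ours persists when the law of the increment is known exactly.

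Section 2 states the Abelian theorems, and Section 3 treats identification and estimation. Section 4 concludes. The proofs are in Section 5 and use three lemmas from Section 6.

## 2 Abelian theorems

Let $\nu_i$ be the Lévy measure of $Z_i$. All models below are assumed to satisfy the following conditions.

**(AN)** For each $i=0,\dots,d$, either $Z_i=0$ or
$$x^{\gamma_i}\,\nu_i(\{|y|>x\})=\beta_i+O(x^\chi),\qquad x\to+0,$$
where $\beta_i,\chi>0$, $0<\gamma_0<2$, and $0<\gamma_i<1$ for $i\ge1$.

**(AE)** All eigenvalues of $(b_{ij})$ have negative real parts.

**(AM)** $\int_{|y|>1}|y|\,\nu_i(dy)<\infty$ for $i=0,\dots,d$.

By (AN), a nonzero $Z_i$ has BG index $\gamma_i$. Under (AE) and (AM), $V_t$ converges in law to a unique invariant distribution (Jin, Kremer and Rüdiger, 2020). Its mean is finite by Fatou's lemma. We always start $V$ from this distribution.

Write $D=\{i:\sigma_i>0\}$ for the diffusive factors and $S=\{i:\sigma_i=0\}$ for the others. Let $B$ be the transpose of $(b_{ij})$, and let $\iota$ be the indicator of $[0,\Delta)$. Leverage and the drift of $X$ enter through real functions $m_i,e_i$ on $[0,\infty)$, defined by

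$$\begin{aligned}
&m_i=\rho_i\sqrt{c_i}\,\sigma_i^{-1}\iota, && e_i=-\mu_i\iota+(Bm)_i, && i\in D,\\
&m_i'=-\mu_i\iota+(Bm)_i,\quad m_i(0)=0, && e_i=0, && i\in S.
\end{aligned}$$

They vanish if all $\rho_i$ and $\mu_i$ do. Set $q_i=2$ if $c_i(1-\rho_i^2)>0$. Otherwise set $q_i=1$ if $e_i\not\equiv0$, and $q_i=0$ if $e_i\equiv0$.

For $i\ne j$, draw an arrow $i\to j$ if $b_{ji}>0$, that is, if $V_i$ enters the drift of $V_j$. The *order* of factor $i$ is

$$p_i=\max\Big\{q_{i_k}\,2^{-\#\{0\le l\le k:\ i_l\in D\}}:\ i=i_0\to\dots\to i_k,\ k\ge0\Big\}.\tag{4}$$

Thus $p_i\in\{2,1,\frac12,\frac14,\dots\}\cup\{0\}$. Put $\bar p_i=p_i\vee1$ if $m_i\not\equiv0$, put $\bar p_i=p_i$ otherwise, and put $\bar p_0=1$. Finally, let

$$p_*=\max\{p_i:\ i\ge1,\ a_i>0\},\qquad \alpha_J=\max\{\bar p_i\gamma_i:\ i\ge0,\ Z_i\ne0\},$$

except that $p_*=2$ if $c_0>0$. An empty maximum is zero.

**Theorem 2.1.** *Write $-\log|\phi_\Delta|=\mathcal C+\mathcal J$, where $\mathcal C$ is the value of $-\log|\phi_\Delta|$ in the model with the jumps removed. There is $\varkappa>0$ such that the following hold as $u\to+\infty$, for every $\eta>0$.*

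*(i) $\mathcal C(u)=\tau_0u^2+\tau_1u+O(\sqrt u)$ with $\tau_0,\tau_1\ge0$.*

*(ii) If $p_*>0$, then $\mathcal C(u)=\tau u^{p_*}(1+O(u^{-\varkappa}))$ with $\tau>0$. If $p_*=0$, then $\mathcal C(u)=O(u^\eta)$.*

*(iii) If all factors are diffusive, then for some constants $\xi_i>0$,*
$$\mathcal C(u)=\tfrac12c_0\Delta u^2+\sum_{i:\,p_i>0}a_i\xi_iu^{p_i}+O(u^\eta).$$

*(iv) If $\alpha_J>0$, then $\mathcal J(u)=\tau_2u^{\alpha_J}(1+O(u^{-\varkappa}))$ with $\tau_2>0$.*

Parts (ii) and (iii) might suggest that continuous models produce only the fractional exponents $2^{-k}$. This is false. Take one square-root factor and two exponential moving averages of it. The fast average drives the price, and the slow one feeds back into the factor:

$$\begin{aligned}
dX_t&=\sqrt{2V_{2,t}}\,d\widetilde W_{2,t}, &
dV_{1,t}&=(a+V_{3,t}-\omega_1V_{1,t})\,dt+\sqrt{2V_{1,t}}\,dW_{1,t},\\
dV_{2,t}&=(V_{1,t}-\omega_2V_{2,t})\,dt, &
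dV_{3,t}&=(V_{1,t}-\omega_3V_{3,t})\,dt.
\end{aligned}\tag{5}$$

**Theorem 2.2.** *Let $a>0$, $\omega_2>2\omega_3>0$ and $\omega_1\omega_3>1$. Then the continuous model (5) satisfies (AE), and for some $\tau_1,\tau_2>0$,*

$$\log|\phi_\Delta(u)|=-\tau_1u-\tau_2u^\alpha+O(\log^2u),\qquad \alpha=\frac{\omega_2-2\omega_3}{2(\omega_2-\omega_3)}.\tag{6}$$

As $\omega_2/\omega_3$ ranges over $(2,\infty)$, this exponent ranges over $(0,1/2)$. The two theorems give a complete classification.

**Corollary 2.3.** *Let $0<\alpha<2$ and $\alpha\ne1$.*

*(i) Some continuous model satisfies (3) with $\tau_1>0$ if and only if $\alpha\le1/2$. Three factors suffice.*

*(ii) Some continuous model satisfies (3) with $\tau_1=0$ if and only if $\alpha\in\{\frac12,\frac14,\frac18,\dots\}$.*

*(iii) Some continuous model with only diffusive factors satisfies (3) with $\tau_1>0$ if and only if $\alpha\in\{\frac12,\frac14,\frac18,\dots\}$.*

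**Discussion** Let $d=1$ and $c_1>0$, with both jump processes present. Then $\alpha_J=\max\{\gamma_0,\gamma_1\}$ if $\sigma_1>0$, and $\alpha_J=\max\{\gamma_0,2\gamma_1\}$ if $\sigma_1=0$. These are the exponents of Belomestny and Panov, 2011.

In general, the Riccati equation of a nondiffusive factor averages its input, while that of a diffusive factor approximately takes its square root. This explains (4). In model (5), the diffusive factor receives two inputs at time lag $t$, of sizes $u^2e^{-\omega_2t}$ and $ue^{-\omega_3t}$. They become comparable at a lag of order $\log u$, and the power $u^\alpha$ comes from this crossing.

## 3 Identification and estimation of the Blumenthal-Getoor index

Call a model *Heston-like* if $d=1$ and $a_1,c_1,\sigma_1>0$.

**Theorem 3.1.** *Fix $\Delta>0$ and $\gamma_0,\gamma_1\in(0,1)$. The following are equivalent.*

*(a) Some Heston-like model whose price and volatility jumps have BG indexes $\gamma_0$ and $\gamma_1$ has the same function $\phi_\Delta$ as a continuous model.*

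*(b) $\max\{\gamma_0,\gamma_1\}\le1/2$.*

*Under (b), the continuous model can be chosen with at most seven factors.*

Now suppose that $X_0,X_\Delta,\dots,X_{n\Delta}$ are observed, and let $\phi_n$ be the empirical characteristic function of the $n$ increments. Fix $\theta>1$ and an integrable function $w$ with compact support in $(0,1]$, such that $\int w(s)\,ds=0$ and $\int w(s)\log s\,ds=1$. For a cut-off $U_n\to\infty$, the estimator of Belomestny and Panov, 2011 is

$$\alpha_n=\int w(s)\log\Big\{-\log\frac{|\phi_n(sU_n)|^{2\theta}}{|\phi_n(\theta sU_n)|^2}\Big\}\,ds.$$

We also use a statistic that removes both the linear and the quadratic term:

$$R_n=3\log|\phi_n(U_n)|-3\log|\phi_n(2U_n)|+\log|\phi_n(3U_n)|.$$

Both are set to zero when undefined.

**Theorem 3.2.** *(i) If (3) holds with $0<\alpha<1$ and $U_n=o(\log n)$, then $\alpha_n\to\alpha$ in probability. In particular, $\alpha_n\to\alpha_J$ in every model with $p_*\le1$ and $1/2<\alpha_J<1$. In the continuous model of Theorem 2.2, $\alpha_n$ converges to the positive exponent in (6).*

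*(ii) Let $U_n=o(\sqrt{\log n})$. Then $\mathrm P\{|R_n|>\sqrt{U_n}\log U_n\}$ tends to $0$ in every continuous model. It tends to $1$ in every model with $\alpha_J>1/2$ and $\alpha_J\ne1$.*

**Discussion** Suppose that jumps occur only in the price and in diffusive factors with $c_i>0$. Then $\alpha_J$ is the largest BG index. If it lies in $(1/2,1)$ and there is no quadratic term, the one-factor estimator remains consistent whatever other factors are present. For indexes up to $1/2$, Theorem 3.1 shows that the law of one increment need not even determine whether there are jumps.

Theorem 3.1 concerns one increment at one step $\Delta$. It does not assert equality of the joint laws of several increments. The continuous model constructed in its proof has one factor with $\rho_i=1$. The limits in Theorem 3.2 hold for each fixed model, and no uniformity is claimed.

## 4 Conclusion

We have determined which exponents in (3) can be generated by stationary affine diffusions with finitely many nonnegative volatility factors. After a linear term, the exponents below one fill the interval $(0,1/2]$. Without a linear term, they form the sequence $2^{-k}$. Within this class, an exponent in $(1/2,1)$ therefore proves the presence of jumps. Reading a smaller exponent after a linear term as a jump activity requires assumptions on the hidden factors.

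## 5 Proofs

Throughout, $u$ is large. The positive constants $C,\kappa,\varkappa$ do not depend on $t$ or $u$, and may change from line to line.

### 5.1 Proof of Theorem 2.1

**Step 1: the Riccati system.** Let $g=g(t,u)$ be the continuous solution of

$$g_i'=\Big(\tfrac12c_iu^2-\mathrm i\mu_iu+\mathrm i\rho_i\sigma_i\sqrt{c_i}\,ug_i\Big)\iota+(Bg)_i-\tfrac12\sigma_i^2g_i^2,\qquad g(0)=0.\tag{7}$$

Put $\Phi_i(z)=\int(1-e^{-zy})\nu_i(dy)$ for $i\ge1$. Let $\varphi_0$ be the characteristic function of $a_0\Delta+\sqrt{c_0}\,\widetilde W_{0,\Delta}+Z_{0,\Delta}$. We apply the affine transform formula (Duffie, Filipović and Schachermayer, 2003, Theorem 2.7) on two successive time intervals. It shows that $g$ exists globally, that $\operatorname{Re}g_i\ge0$, and that for $t\ge\Delta$,

$$\mathbb E\big[e^{\mathrm iu(X_t-X_{t-\Delta})}\mid\mathcal F_0\big]=\varphi_0(u)\exp\Big\{-\sum_{i=1}^d\int_0^t\big(a_ig_i+\Phi_i(g_i)\big)ds-\langle g(t),V_0\rangle\Big\}.\tag{8}$$

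Since $\operatorname{Re}g_i\ge0$, we have $|g_i|'\le Cu^2\iota+\sum_jB_{ij}|g_j|$ almost everywhere. The matrix $e^{tB}$ is nonnegative and decays exponentially. Hence, for some $\kappa_0>0$,

$$|g(t)|\le Cu^2e^{-\kappa_0t},\qquad t\ge0,\ u\ge1.\tag{9}$$

Taking expectations in (8) and letting $t\to\infty$ gives

$$\begin{aligned}
\mathcal C(u)&=\tfrac12c_0\Delta u^2+\sum_{i=1}^da_i\int_0^\infty\operatorname{Re}g_i\,dt,\\
\mathcal J(u)&=\Delta\int(1-\cos ux)\,\nu_0(dx)+\sum_{i=1}^d\int_0^\infty\operatorname{Re}\Phi_i(g_i)\,dt.
\end{aligned}\tag{10}$$

Set $h=g-\mathrm ium$, which has the same real part as $g$. Completing the square in (7), we get for $t\ne0,\Delta$,

$$h_i'=\tfrac12c_i(1-\rho_i^2)u^2\iota+\mathrm iue_i+(Bh)_i-\tfrac12\sigma_i^2h_i^2.\tag{11}$$

For every index set $I$ we have $0\le e^{tB_{II}}\le(e^{tB})_{II}$ entrywise. So $e^{tB_{SS}}$ decays exponentially, and $b_{ii}<0$ for all $i$. The equations with $i\in S$ are linear and give

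$$h_i=u^2H_i+\sum_{j\in D}k_{ij}*h_j,\qquad i\in S.\tag{12}$$

Here $*$ is convolution on $[0,t]$, and

$$H(t)=\tfrac12\int_0^{t\wedge\Delta}e^{(t-s)B_{SS}}(c_j)_{j\in S}\,ds,\qquad k(t)=e^{tB_{SS}}B_{SD}.$$

For $i\in D$, the function $y_i=\frac12(\sigma_i^2h_i-b_{ii})$ has nonnegative real part and solves

$$y_i'=f_i-y_i^2,\qquad f_i=\frac{\sigma_i^2}2\Big(\tfrac12c_i(1-\rho_i^2)u^2\iota+\mathrm iue_i+\sum_{j\ne i}B_{ij}h_j\Big)+\frac{b_{ii}^2}4.\tag{13}$$

For $t>0$, the entry $(e^{tB_{SS}})_{ij}$ is positive if $j$ can be reached from $i$ inside $S$, and zero otherwise. Thus each $H_i$ and each $k_{ij}$ is either positive on $(0,\infty)$ or identically zero. Definition (4) gives

$$p_i=\begin{cases}\frac12\max\{q_i,\ \max_{j:\,i\to j}p_j\},&i\in D,\\ 2,&i\in S,\ H_i\not\equiv0,\\ \max\{p_j:\ k_{ij}\not\equiv0\},&i\in S,\ H_i\equiv0.\end{cases}\tag{14}$$

In particular, $p_i\le1$ for $i\in D$.

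**Step 2: limiting profiles.** We define functions $G_i$, independent of $u$, by descending order, taking the diffusive factors first within each order. Put $G_i=H_i$ if $p_i=2$, and $G_i=0$ if $p_i=0$. For $0<p_i\le1$, put

$$\begin{aligned}
G_i&=\sigma_i^{-1}\sqrt{2A_i},\qquad A_i=s_i+\sum_{j:\,p_j=2p_i}B_{ij}G_j, && i\in D,\\
G_i&=\sum_{j\in D:\,p_j=p_i}k_{ij}*G_j, && i\in S.
\end{aligned}\tag{15}$$

Here $s_i=\frac12c_i(1-\rho_i^2)\iota$ if $p_i=1$, and $s_i=\mathrm ie_i$ otherwise. The square root is the principal one.

By induction, $\operatorname{Re}A_i\ge0$ and $|\operatorname{Im}G_i|\le\operatorname{Re}G_i$. Real parts cannot cancel in (15), so (14) implies $G_i\not\equiv0$ whenever $p_i>0$. The same induction shows that $A_i$ and $G_i$ decay exponentially and are uniformly Hölder continuous on each of $(0,\Delta)$ and $(\Delta,\infty)$. Consequently,

$$\xi_i:=\int_0^\infty\operatorname{Re}G_i\,dt\in(0,\infty)\qquad\text{if }p_i>0.$$

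Decrease $\kappa_0$ so that $m,e,H,k,G$ are all $O(e^{-\kappa_0t})$. Put

$$T=2\kappa_0^{-1}\log u,\qquad\delta(t)=\min\{1,t,|t-\Delta|\},\qquad\ell(t)=\min\{u^2,1/\delta(t)\}.$$

By (9) and the bound $|\Phi_i(z)|\le C|z|$, the range $t>T$ contributes $O(1)$ to (10).

For $r>0$ we write $F=O_*(u^r)$ if, for some $C,\kappa>0$,

$$|F(t,u)|\le C\big(u^re^{-\kappa t}+\ell(t)\big),\qquad0<t\le T,\ t\ne\Delta.$$

Since $T=O(\log u)$ and $\int_0^T\ell\,dt=O(\log u)$, the following rules hold.

- A function bounded by $C(u^{r'}+\ell)$ with $r'<r$ is $O_*(u^r)$.
- If $F=O_*(u^r)$, then $\int_0^T|F|\,dt=O(u^r)$ and $k_{ij}*F=O_*(u^r)$.
- For a function bounded by $Cu^2$, a term $1/\delta$ in an upper bound may be replaced by $\ell$.

We shall apply Lemma 6.1 to (13), always with $\varepsilon\ge2/\delta(t)$. Then $\delta\ge\delta(t)/2$ on $[t-1/\varepsilon,t+1/\varepsilon]$, so this interval avoids $0$ and $\Delta$.

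**Step 3: upper bounds.** We claim that for every $\eta>0$ and every $i$,

$$h_i=O_*(u^{p_i\vee\eta}).\tag{16}$$

By (9) this holds for $\eta=2$, so it is enough to pass from $\eta$ to $\eta/2$.

Let $i\in D$ and $r=p_i\vee(\eta/2)$. By (14) and the induction hypothesis, $f_i=O_*(u^{2r})$. Lemma 6.1, with $\lambda=0$ and $\varepsilon=C(u^re^{-\kappa t}+1/\delta(t))$, gives $h_i=O_*(u^r)$. The bound for $i\in S$ then follows from (12) and (14).

**Step 4: leading terms.** We claim that for $p_i>0$,

$$h_i=u^{p_i}G_i+O_*(u^{p_i-\varkappa}).\tag{17}$$

We argue by induction in the order used in Step 2. For $i\in S$, the claim follows from (12), (14), (16) and the cases already treated.

Let $i\in D$ and $p=p_i$. An order below $2p$ is at most $p$. Hence the induction hypothesis and (16) give

$$f_i=\tfrac12\sigma_i^2u^{2p}A_i+O_*(u^{2p-\varkappa}).$$

Let $\vartheta$ be a Hölder exponent of $A_i$. Choose $r<p$ with $2r>2p-\varkappa$ and $(2+\vartheta)r>2p$. Put $\lambda=\frac12\sigma_i^2u^pG_i(t)$ and $\varepsilon=u^r+C'/\delta(t)$, with $C'$ large. For $0\le s\le1/\varepsilon$,

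$$|f_i(t-s)-\lambda^2|\le C\big(u^{2p}\varepsilon^{-\vartheta}+u^{2p-\varkappa}+1/\delta(t)\big)\le\varepsilon^2.$$

Lemma 6.1 proves (17), with a smaller $\varkappa$.

**Step 5: the remainder at order one.** Let $i\in D$ and $p_i=1$. By (12) and (16), $f_i=P+O_*(u)$, where $P=\frac12\sigma_i^2u^2A_i$. The function $P$ is real and nonnegative. Away from $\Delta$, it satisfies $|P''|\le Cu^2e^{-\kappa t}$.

Take $\lambda=\sqrt{P(t)}$ and $\varepsilon=C(\sqrt u\,e^{-\kappa t}+1/\delta(t))$, with $C$ large and $\kappa$ small. Then $|P''|\le\varepsilon^4/2$ on $[t-1/\varepsilon,t+1/\varepsilon]$, and $|f_i-P|\le\varepsilon^2/2$ on the left half of this interval.

As in the inequality of Glaeser, 1963, Taylor's formula and $P(t\pm1/\varepsilon)\ge0$ give $|P'(t)|\le\varepsilon\lambda^2+\varepsilon^3/4$. A second use of Taylor's formula yields

$$|f_i(t-s)-\lambda^2|\le\varepsilon\lambda^2s+\varepsilon^2,\qquad0\le s\le1/\varepsilon.$$

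By Lemma 6.1, $h_i=uG_i+O_*(\sqrt u)$. The other diffusive factors are $O_*(\sqrt u)$ by (16).

For $i\in D$, set $H_i=0$ and $L_i=G_i\mathbf 1_{\{p_i=1\}}$. For $i\in S$, set $L_i=\sum_{j\in D}k_{ij}*L_j$. Using (12), we obtain for all $i$,

$$h_i=u^2H_i+uL_i+O_*(\sqrt u),\qquad H_i,L_i\ge0.\tag{18}$$

Substituting (18) in (10) proves (i). Substituting (16) and (17) proves (ii).

**Step 6: only diffusive factors.** Let $S=\emptyset$. Then $G_i$ vanishes after $\Delta$. If $p_i>0$, it is a nonzero constant on $(0,\Delta)$. We claim that

$$h_i=u^{p_i}G_i+O_*(u^\eta)\qquad\text{for every }\eta>0.\tag{19}$$

For $t>\Delta$, the terms $\iota$ and $e_i$ in (13) vanish. The argument of Step 3 then uses only times after $\Delta$, and gives $h_i=O_*(u^\eta)$ there.

For $t<\Delta$, the case $p_i=0$ is (16). For $p_i>0$, we use descending induction on the order. With $\lambda=\frac12\sigma_i^2u^{p_i}G_i$, we have $|f_i-\lambda^2|\le C(u^{p_i}+1/\delta)$ and $|\lambda|\asymp u^{p_i}$. Lemma 6.1 therefore applies with $\varepsilon=C/\delta(t)$. This proves (19), and (iii) follows from (10).

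**Step 7: the jumps.** Let $i\ge1$ and $Z_i\ne0$. If $\bar p_i=0$, the contribution of $Z_i$ to (10) is $O(u^\eta)$ by (16). Otherwise (16) and (17) give

$$g_i=u^{\bar p_i}\bar G_i+O_*(u^{\bar p_i-\varkappa}),\qquad\bar G_i=G_i\mathbf 1_{\{p_i=\bar p_i\}}+\mathrm im_i\mathbf 1_{\{\bar p_i=1\}}.$$

Here $\operatorname{Re}\bar G_i\ge0$ and $\bar G_i\not\equiv0$. On the closed right half-plane, $|z^\gamma-z'^\gamma|\le C|z-z'|^\gamma$ for $0<\gamma<1$. Lemma 6.2 and Hölder's inequality on $[0,T]$ therefore give

$$\int_0^\infty\operatorname{Re}\Phi_i(g_i)\,dt=\beta_i\Gamma(1-\gamma_i)\,u^{\bar p_i\gamma_i}\int_0^\infty\operatorname{Re}\big(\bar G_i^{\gamma_i}\big)dt+O(u^{\bar p_i\gamma_i-\varkappa}).$$

The last integral is positive, because $\operatorname{Re}z^\gamma\ge\cos(\pi\gamma/2)|z|^\gamma$ on that half-plane. Lemma 6.2 also covers $Z_0$. All leading coefficients are positive, and (iv) follows. □

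### 5.2 Proof of Theorem 2.2

Condition (AE) follows from $\omega_1\omega_3>1$. The solution of (7) is real and nonnegative, and

$$g_1'=g_2+g_3-\omega_1g_1-g_1^2,\qquad g_2'=u^2\iota-\omega_2g_2,\qquad g_3'=g_1-\omega_3g_3.$$

Thus $g_2=u^2G^2$. Here $G^2=(1-e^{-\omega_2t})/\omega_2$ on $[0,\Delta]$, and $G=Ae^{-\omega_2t/2}$ afterwards, for a constant $A>0$. We keep $T,\delta,\ell$ from Section 5.1, with $\kappa_0\le\omega_3$, and work on $[0,T]$.

**Step 1.** We show that

$$g_1=\sqrt{g_2+g_3}+O(\ell).\tag{20}$$

The function $y=g_1+\omega_1/2$ solves $y'=f-y^2$ with $f=g_2+g_3+\omega_1^2/4$. Since $f'\ge-\omega_2f$, we have $f(t-s)\le Cf(t)$ for $0\le s\le\delta(t)$. Lemma 6.1 with $\lambda=0$ gives

$$g_1\le C(\sqrt f+1/\delta)\le Cf/\delta.$$

Also $u^2\iota\le Cg_2/\delta$. Hence $|f'|\le Cf/\delta$, and

$$|f(t-s)-f(t)|\le Csf(t)/\delta(t),\qquad0\le s\le\delta(t)/2.$$

Lemma 6.1 with $\lambda=\sqrt{f(t)}$ and $\varepsilon=C/\delta(t)$ proves (20).

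**Step 2.** Let $K(t)=\int_0^te^{-\omega_3(t-s)}G(s)\,ds$. By (20), $|g_1-uG|\le\sqrt{g_3}+C\ell$. Moreover, $g_3(s)\le e^{\omega_3(t-s)}g_3(t)$ for $s\le t$. Integrating the equation for $g_3$, we obtain $|g_3-uK|\le C(\sqrt{g_3}+\log u)$, and therefore

$$|g_3-uK|\le C(\sqrt{uK}+\log u).$$

Since $\omega_2>2\omega_3$, the constant $A'=\int_0^\infty e^{\omega_3s}G(s)\,ds$ is finite. For $t>\Delta$ we have $0\le A'e^{-\omega_3t}-K\le CG$. For $t\le\Delta$ we have $K\le\Delta G$. Put

$$Q=u^2G^2+A'ue^{-\omega_3t}\mathbf 1_{\{t>\Delta\}}.$$

In both ranges, $|g_2+g_3-Q|\le C(\sqrt Q+\log u)$. Treating the cases $Q\ge\log u$ and $Q<\log u$ separately, we deduce from (20) that

$$g_1=\sqrt Q+O\big(\ell+\sqrt{\log u}\big).$$

**Step 3.** The integrals of $g_1$ and $\sqrt Q$ over $(T,\infty)$ are bounded. Hence

$$\int_0^\infty g_1\,dt=u\int_0^\infty G\,dt+\int_\Delta^\infty(\sqrt Q-uG)\,dt+O(\log^2u).$$

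Let $t_*=\log u/(\omega_2-\omega_3)$, so that $u^2e^{-\omega_2t_*}=ue^{-\omega_3t_*}=u^{2\alpha}$. The substitution $t=t_*+s$ turns the last integral into $u^\alpha\int_{\Delta-t_*}^\infty F(s)\,ds$, where

$$F(s)=\sqrt{A^2e^{-\omega_2s}+A'e^{-\omega_3s}}-Ae^{-\omega_2s/2}.$$

We have $0<F(s)\le C\min\{e^{(\omega_2/2-\omega_3)s},e^{-\omega_3s/2}\}$. So $F$ is integrable, and $u^\alpha\int_{-\infty}^{\Delta-t_*}F\,ds=O(1)$. By (10), relation (6) holds with $\tau_1=a\int_0^\infty G\,dt$ and $\tau_2=a\int_{\mathbb R}F\,ds$. □

### 5.3 Proof of Corollary 2.3

Necessity in (i), (ii) and (iii) follows from the corresponding parts of Theorem 2.1. Theorem 2.2 gives sufficiency in (i) for $\alpha<1/2$.

For $\alpha=2^{-k}$, take $k+1$ factors without leverage:

$$dX_t=\sqrt{V_{1,t}}\,d\widetilde W_{1,t},\qquad dV_{i,t}=(a_i+V_{i+1,t}-V_{i,t})\,dt+\sqrt{V_{i,t}}\,dW_{i,t},$$

where $V_{k+2}=0$. Let $a_1\ge0$ and $a_{k+1}>0$, and let the other $a_i$ vanish. Then $p_i=2^{1-i}$, and Theorem 2.1(iii) gives

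$$-\log|\phi_\Delta(u)|=a_1\xi_1u+a_{k+1}\xi_{k+1}u^{2^{-k}}+O(u^\eta).\tag{21}$$

This covers all remaining cases. □

### 5.4 Proof of Theorem 3.1

In a Heston-like model $\bar p_1=1$, so $\alpha_J=\max\{\gamma_0,\gamma_1\}$. If this number lies in $(1/2,1)$, then by Theorem 2.1(i) and (iv), $-\log|\phi_\Delta|$ is not of the form $\tau_0u^2+\tau_1u+O(\sqrt u)$. Hence (a) implies (b).

Now assume (b). We first match the expansions, and then correct the difference of the Lévy densities.

**Step 1.** Let $M$ be the model

$$dX_t=\sqrt{V_t}\,d\widetilde W_t,\qquad dV_t=(1-V_t)\,dt+\sqrt{V_t}\,dW_t+dZ_{1,t},$$

with no leverage and $\nu_1(dy)=y^{-1-\gamma_1}e^{-y}dy$. The function $\Phi_1(z)$ is a positive multiple of $(1+z)^{\gamma_1}-1$, and is Lipschitz on $[0,\infty)$. By (10) and (19), the exponent $\Psi_M=-\log\phi_\Delta$ satisfies

$$\Psi_M(u)=\tau_1u+\tau_2u^{\gamma_1}+O(u^\eta)$$

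for every $\eta>0$, with $\tau_1,\tau_2>0$.

For each $\gamma\in(0,1/2]$, (6) or (21) gives a continuous model with exponent $t_1u+t_2u^\gamma+O(u^\eta)$, where $t_1,t_2>0$. It has at most three factors, no price drift and no leverage. Multiplying all $a_i$ by $r$ and the price by $s$ changes $(t_1,t_2)$ into $(rst_1,rs^\gamma t_2)$. So any positive pair of coefficients can be obtained.

Add the prices of two independent models of this kind, with leading terms $\frac12\tau_1u+\tau_2u^{\gamma_1}$ and $\frac12\tau_1u+u^{\gamma_0}$. The result is a continuous model $M'$ with at most six factors, and

$$\Psi_{M'}(u)-\Psi_M(u)=u^{\gamma_0}+O(u^\eta).\tag{22}$$

**Step 2.** In both models, $\phi_\Delta(u)=\mathbb Ee^{-u^2I/2}$, where $I$ is the integrated variance. Dividing all $a_i$ and $\nu_i$ by an integer divides the exponent by that integer. Thus $I$ is infinitely divisible. It has no drift, because $\Psi(u)=O(u)$. If $\Pi$ denotes its Lévy measure, then

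$$\Psi(u)=\int(1-e^{-su^2/2})\,\Pi(ds)=\int_{\mathbb R}(1-\cos ux)N(x)\,dx,\qquad N(x)=\int\frac{e^{-x^2/(2s)}}{\sqrt{2\pi s}}\,\Pi(ds).\tag{23}$$

By (22) and Lemma 6.3, there is $c>0$ with

$$N_{M'}(x)-N_M(x)=c|x|^{-1-\gamma_0}+O(|x|^{-1-\gamma_0/2}),\qquad x\to0.\tag{24}$$

In particular, this difference is positive on some set $0<|x|\le x_0$.

**Step 3.** In $M$, the invariant law has Laplace exponent $\int_0^z(v+\Phi_1(v))/(v+v^2/2)\,dv$. This is analytic near zero, so $V_0$ has an exponential moment. By Jensen's inequality, so does $I$. Hence $\int_1^\infty e^{r^2s}\Pi_M(ds)<\infty$ for some $r>0$ (Sato, 1999, Theorem 25.3).

Since $x^2/(4s)+r^2s\ge r|x|$, we obtain for $|x|\ge x_0$,

$$N_M(x)\le e^{-r|x|}\int s^{-1/2}e^{r^2s-x_0^2/(4s)}\,\Pi_M(ds)\le Ce^{-r|x|}.$$

For a sufficiently large constant $\Lambda$, it follows that

$$N_0(x):=N_{M'}(x)-N_M(x)+\Lambda|x|^{-1}e^{-r|x|/2}\ge0\qquad\text{for all }x\ne0.$$

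Add to the price in $M$ an independent symmetric Lévy process $Z_0$ with Lévy density $N_0/\Delta$. By (24), it satisfies (AN) with index $\gamma_0$. It satisfies (AM) because the integrated variance of $M'$ has a finite mean. The resulting Heston-like model has characteristic function

$$e^{-\Psi_{M'}(u)}\,(1+4u^2/r^2)^{-\Lambda}.\tag{25}$$

**Step 4.** Let $Y$ be a stationary solution of $dY_t=(a-Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t$, independent of $M'$. Its transition transform and its gamma invariant law give

$$\mathbb Ee^{\mathrm iu(Y_\Delta-Y_0)}=\big(1+\tfrac14\sigma^4(1-e^{-\Delta})u^2\big)^{-2a/\sigma^2}.$$

Choose $\sigma$ and $a$ so that this is the second factor in (25). Adding $Y$ to the price in $M'$ gives a continuous model of the form (1)-(2). The new factor has $c_i=\sigma^2$, $\rho_i=1$ and $\mu_i=-1$, and $a_0=a$. This model has at most seven factors, and its characteristic function is (25). □

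### 5.5 Proof of Theorem 3.2

Let $Y_k=X_{k\Delta}-X_{(k-1)\Delta}$. By (8), $\mathbb E[e^{\mathrm iuY_{k+1}}\mid\mathcal F_\Delta]$ differs from a constant by at most $|g(k\Delta)|\,|V_\Delta|$. By (9), the covariances of the variables $e^{\mathrm iuY_k}$ are therefore summable, and

$$\mathbb E|\phi_n(u)-\phi_\Delta(u)|^2\le Cu^2/n,\qquad u\ge1.$$

The Lipschitz constant of $\phi_n-\phi_\Delta$ is at most $n^{-1}\sum_k|Y_k|+\mathbb E|Y_1|=O_{\mathrm P}(1)$. Chebyshev's inequality on a grid of mesh $n^{-1/4}$ now gives

$$\sup_{1\le u\le\log n}|\phi_n(u)-\phi_\Delta(u)|=O_{\mathrm P}(n^{-1/4}).$$

In both parts of the theorem, $|\phi_\Delta|\ge n^{-o(1)}$ on $[1,(\theta\vee3)U_n]$. Hence $\log|\phi_n|-\log|\phi_\Delta|\to0$ in probability, uniformly on this interval.

Under (3), the expression in braces in the definition of $\alpha_n$ is then $2\tau_2(\theta-\theta^\alpha)(sU_n)^\alpha(1+o_{\mathrm P}(1))$, uniformly on the support of $w$. The two conditions on $w$ give $\alpha_n\to\alpha$. The particular models named in (i) satisfy (3) by Theorems 2.1 and 2.2.

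For (ii), the function $\alpha\mapsto3-3\cdot2^\alpha+3^\alpha$ vanishes at $1$ and $2$. It has no other zero, since its derivative vanishes only once. By Theorem 2.1, $R_n=O_{\mathrm P}(\sqrt{U_n})$ in a continuous model. If $\alpha_J>1/2$ and $\alpha_J\ne1$, then $|R_n|/U_n^{\alpha_J}$ converges in probability to a positive constant. □

## 6 Auxiliary results

The first lemma is a quantitative form of the classical Liouville-Green approximation $y\approx\sqrt f$. It remains valid at zeros of $f$ and needs no bound on the initial value.

**Lemma 6.1.** *Let $\varepsilon>0$ and $|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$. Let $y$ be a $C^1$ solution of $y'=f-y^2$ on $[t-1/\varepsilon,t]$ with $\operatorname{Re}y\ge0$. Suppose that*

$$|f(t-s)-\lambda^2|\le\varepsilon(|\lambda|+\varepsilon)(1+|\lambda|s),\qquad0\le s\le1/\varepsilon.$$

*Then $|y(t)-\lambda|\le C_0\varepsilon$, where $C_0$ is an absolute constant.*

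*Proof.* After rescaling, we may take $t=0$ and $\varepsilon=1$.

First let $|\lambda|\ge40$. Since $|y+\lambda|\ge|\lambda|/\sqrt2$, the function $\zeta=(y-\lambda)/(y+\lambda)$ satisfies $|\zeta|\le4$. It solves

$$\zeta'=-2\lambda\zeta+\frac{2\lambda(f-\lambda^2)}{(y+\lambda)^2}.$$

At time $-s$, the last term has modulus at most $8(1+|\lambda|s)$. Therefore

$$|\zeta(0)|\le4e^{-|\lambda|}+8\int_0^1e^{-|\lambda|s}(1+|\lambda|s)\,ds\le\frac{20}{|\lambda|}\le\frac12.$$

It follows that $|y(0)-\lambda|=|2\lambda\zeta(0)/(1-\zeta(0))|\le80$.

Now let $|\lambda|<40$. Then $|f|\le R:=40^2+41^2$, and it suffices to show that $|y(0)|<8\sqrt R$. Suppose otherwise, and put $v=1/y$ and $v_0=|v(0)|$. We have $v'=1-fv^2$, so $|v'-1|\le1/4$ as long as $|v|\le4v_0$. Going backwards from $0$, this bound on $v$ persists throughout $[-2v_0,0]\subset[-1,0]$. Hence

$$\operatorname{Re}v(-2v_0)\le v_0-\tfrac32v_0<0,$$

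which contradicts $\operatorname{Re}y\ge0$. □

The next lemma is the standard Abelian theorem for Lévy exponents. We include a proof because we need a power remainder up to the imaginary axis.

**Lemma 6.2.** *Let $Z_i\ne0$ satisfy (AN). There is $\varkappa\in(0,\gamma_i)$ with the following property. If $i\ge1$, then uniformly in $\operatorname{Re}z\ge0$,*

$$\Phi_i(z)=\beta_i\Gamma(1-\gamma_i)z^{\gamma_i}+O(1+|z|^{\gamma_i-\varkappa}).$$

*If $i=0$, then $\int(1-\cos ux)\,\nu_0(dx)=cu^{\gamma_0}+O(u^{\gamma_0-\varkappa})$ as $u\to+\infty$, with $c>0$.*

*Proof.* Drop the index, and let $\bar\nu(y)=\nu(\{|x|>y\})$. For the tail $\beta y^{-\gamma}$, both formulas hold without remainder.

Let $F(y)=1-e^{-zy}$ and $R=|z|$ in the first case. Let $F(y)=1-\cos uy$ and $R=u$ in the second. We may assume $R\ge1$. Put $y_0=R^{\eta-1}$ with $0<\eta<1$. Since $|F|\le2$, integration by parts shows that the error equals

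$$\int_0^{y_0}F'(y)\big(\bar\nu(y)-\beta y^{-\gamma}\big)dy+O(y_0^{-\gamma}).$$

We have $|F'|\le R$ in the first case and $|F'(y)|\le R^2y$ in the second. The error is thus $O(R^{2\eta}y_0^{\chi-\gamma}+y_0^{-\gamma})$. For small $\eta$, this is $O(R^{\gamma-\varkappa})$. □

**Lemma 6.3.** *Define $\Psi$ and $N$ by (23), where $\Pi$ is a difference of two Lévy measures of subordinators. Suppose that $\Psi(u)=u^\gamma+O(u^{\gamma/4})$ as $u\to+\infty$, with $0<\gamma<1$. Then*

$$N(x)=\pi^{-1}\Gamma(1+\gamma)\sin(\pi\gamma/2)\,|x|^{-1-\gamma}+O(|x|^{-1-\gamma/2}),\qquad x\to0.$$

*Proof.* The first integral in (23) extends $E(u)=\Psi(u)-u^\gamma$ analytically to $|\arg u|<\pi/4$. The extension is continuous up to the boundary and is bounded by $C(1+|u|)^2$.

On the half-strip $\operatorname{Re}z>0$, $0<\operatorname{Im}z<\pi/4$, consider

$$\log|E(e^z)|-\Big(\frac\gamma4+\frac8\pi\operatorname{Im}z\Big)\operatorname{Re}z.$$

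This function is subharmonic, is bounded above on the boundary, and grows at most linearly. By the Phragmén-Lindelöf principle it is bounded above. Hence $|E(u)|\le C(1+|u|)^{\gamma/2}$ on the ray $\mathcal R=\{\arg u=\pi\gamma/32\}$.

For $x>0$,

$$N(x)=-\frac1\pi\operatorname{Re}\int_{\mathcal R}e^{\mathrm iux}\Psi(u)\,du.$$

For $\Psi(u)=1-e^{-su^2/2}$, this is Gaussian Fourier inversion along a rotated contour, since $\int_{\mathcal R}e^{\mathrm iux}du=\mathrm i/x$ is purely imaginary. The general case follows by Fubini's theorem.

The term $u^\gamma$ contributes $-\pi^{-1}\Gamma(1+\gamma)\operatorname{Re}\big((\mathrm i/x)^{1+\gamma}\big)$, which is the stated leading term. The term $E$ contributes $O(x^{-1-\gamma/2})$. Since $N$ is even, the lemma follows. □
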